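# DELEGATE-ANCHOR: DELEGATING TO AN INFORMED, SELF-INTERESTED AI AT THE COST OF TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organization that audits an AI system often knows less about its quality than the system or its vendor does, but cannot trust their reports. We study delegation with noisy paid audits when the machine knows its own fixed quality function, pursues an unknown objective, and cannot be paid. We require only that the objective favors any continued use over dismissal, by a known margin that enters our bounds logarithmically. We propose DELEGATE-ANCHOR, which turns statistical tests into a mechanism under which every best response yields near-optimal routing. For i.i.d. tasks from a known distribution and known human utilities, this determines the minimax regret of every finite capability class in which the value of automation is bounded away from zero. Up to logarithmic factors and an additive $O(T^{2/3})$ term, regret over $T$ rounds equals the cost of testing whether the machine is *more* useful than it claims. For $d$-dimensional linear residuals, a fixed audit price and $T\ge d^3$, the rate is $\widetilde\Theta(d^{1/6}T^{2/3})$, against $\widetilde\Theta(d^{1/3}T^{2/3})$ for an uninformed machine. With no model of machine quality and Gaussian audits of known variance, the rate is $\widetilde\Theta(T^{4/5})$, whereas an uninformed machine forces linear regret. In both cases we also determine the cost of imperfect self-knowledge of known size.

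## 1 INTRODUCTION

Deciding which tasks to automate requires evidence about the machine, and that evidence is expensive. Anonymous (2027) models this problem as a contextual bandit in which the machine can be audited for a price, even on tasks that a human performs. The machine arrives with a pretrained quality score, and the organization learns a linear correction to it. The resulting algorithm, DELEGATE-UCB, has regret of order $T^{2/3}$. Its guarantee needs the linear model and deteriorates with the dimension.

In that paper's controlled experiments, the pretrained score is the language model's assessment of its own answer. This suggests another use for audits. If the machine or its vendor already knows where it is strong, the organization could ask for that knowledge and audit only to check it. Checking a function can be far cheaper than learning it, and can be possible when learning is not.

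The obstacle is that the machine has interests of its own. It can blend weak tasks with strong ones so that its scores are right on average. It can also submit scores that are only just likely enough to pass the check. When such a gamble fails, the organization must give up a useful machine or abandon its threat. A sound test therefore does not by itself give low regret. We show that this obstacle can be removed at logarithmic cost, without money and without knowing what the machine wants.

**Contributions.** *From tests to incentives.* DELEGATE-ANCHOR asks for two score functions and grades each on a four-level scale. Any report that risks dismissal can then be replaced by one that obtains the same result safely. A machine that prefers continued use to dismissal is consequently almost never dismissed, even if it also values harming the organization (Theorem 3).

*A characterization.* For i.i.d. tasks and known human utilities, the minimax regret against an informed machine is determined by one testing problem (Theorem 1 and Corollary 1). This holds for every finite class in which automation has value bounded away from zero, up to logarithms and an additive $O(T^{2/3})$ term.

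*Sharp rates.* In the linear model with $T\ge d^3$, the machine's knowledge replaces $d$ by $\sqrt d$. With no model, it reduces regret from linear to $\widetilde\Theta(T^{4/5})$ under Gaussian audits (Theorem 2 and Corollary 2). Both upper bounds extend to unknown linear humans and competing machines (Theorem 4). The $T^{4/5}$ rate also holds on arbitrary exogenous task sequences if the machine's per-task values are within a constant factor of each other (Theorem 5).

### 1.1 RELATED WORK

**Delegation with costly feedback.** Tucker et al. (2023) establish the $T^{2/3}$ tradeoff for bandits with paid observations. Anonymous (2027) introduces the feedback model used here and obtains a machine-side term of order $d^{2/3}T^{2/3}$. That work permits adaptive contexts but treats the machine as passive, so its bounds and ours answer different questions.

**Strategic agents and mechanisms without money.** Arghal et al. (2026) analyze strategic confidence reports in human–AI delegation. Kleine Buening et al. (2024) use elimination threats against competing arms that maximize their selections in a linear model. Quota mechanisms need a known type distribution (Jackson & Sonnenschein, 2007). In the basic models of Ben-Porath et al. (2014) and Dai et al. (2025), an audit reveals the agent's private value. Saig et al. (2026) use payments. Here audits are noisy, the private information is a whole function, and the objective is unknown. The blending in our lower bounds is the pooling familiar from Bayesian persuasion (Kamenica & Gentzkow, 2011).

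**Verification and testing.** The closest work is PAC verification (Goldwasser et al., 2021; Mutreja & Shafer, 2023), which shows that checking can take quadratically fewer samples than learning. A verifier there may reject a dishonest prover at no loss, whereas our regret charges for rejection. Rational proofs (Azar & Micali, 2012) motivate the prover with money. The testing rates that we use are classical (Ingster et al., 2010), and our quadratic statistics are of the kind used by Kong & Valiant (2018). Our contribution is to attain these rates in equilibrium and to show that they are necessary. The use of adjacent grades resembles graded broadcast (Feldman & Micali, 1997).

## 2 PROBLEM FORMULATION

Tasks $x_1,\dots,x_T$, with $T\ge2$, are i.i.d. from a known distribution $P$ on $\mathcal X$. The best human has known utility $h:\mathcal X\to[0,1]$. The machine has a fixed utility function $f:\mathcal X\to[0,1]$, its *capability*, which belongs to a known class $\mathcal F$. We take $\mathcal X$ and $\mathcal F$ finite so that best responses exist. No bound depends on their sizes.

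After seeing $x_t$, the organization routes it to the machine ($j_t=0$) or the human ($j_t=1$) and chooses $q_t\in\{0,1\}$. If $q_t=1$, it pays $c_R\in(0,1]$ and observes $Z_t=f(x_t)+\xi_t$, on either route. The noises $\xi_t$ are independent $\mathcal N(0,1)$.

The organization commits to a *mechanism*: a randomized policy that may exchange a bounded number of messages, from finite alphabets, with the machine before each decision. The machine observes tasks, routes and messages. There are no payments. Write $\|\cdot\|_P$ for the $L^2(P)$ norm.

**Assumption 1 (Self-knowledge).** The machine privately knows a distribution $\mu$ on $\mathcal F$ from which $f$ is drawn. The support of $\mu$ has $\|\cdot\|_P$-diameter at most a known $\kappa\in[0,1]$.

The machine is *informed* if $\kappa=0$. If $\kappa=1$, it may know nothing.

**Assumption 2 (Preference for continued use).** The machine maximizes the expectation of a private objective $u\in[0,1]$, a function of $f$ and the record $(x_t,j_t)_{t\le T}$. There is a known $\gamma\in(0,T^{-2}]$ with the following property. Suppose two records have the same tasks, and the same routes through some round $t\ge0$. If the machine receives a task after round $t$ in the second record but not in the first, then $u$ is larger on the second by at least $\gamma$.

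One example is the *volume-seeking* machine, with $u=T^{-1}\sum_t\mathbf 1\{j_t=0\}$. The assumption also covers highly unequal task values, non-additive objectives, and a machine that enjoys causing losses while it remains in use.

**Benchmark and regret.** The oracle knows $f$ and never audits. The routing loss and expected total regret are

$$\ell_t^f=(f-h)_+(x_t)-\mathbf 1\{j_t=0\}(f-h)(x_t),\qquad \mathrm{Reg}=\mathbb E\sum_{t=1}^T(\ell_t^f+c_Rq_t).$$

Let $R^\star_\kappa$ be the infimum over mechanisms of the supremum of $\mathrm{Reg}$ over admissible $\mu$, admissible $u$, and best responses.

An instance is *linear* if $\mathcal X$ lies in the unit ball of $\mathbb R^d$ and every $f\in\mathcal F$ has the form $b_0(x)+x^\top w$, with a common $b_0$ and $\|w\|_2\le1$. Let $R_\kappa^{\rm lin}$ and $R_\kappa^{\rm free}$ be the suprema of $R^\star_\kappa$ over linear instances and over all instances. Our rates are

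$$\rho(k)=(kc_R)^{1/3}T^{2/3}+\sqrt{kT},\qquad \rho_{\rm free}=c_R^{1/5}T^{4/5}+T^{3/4}.$$

Throughout, $C$ denotes a universal constant, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors, including one factor of $\log(1/\gamma)$.

## 3 DELEGATION REQUIRES TESTING

Define the *value of automation* as $V(f)=\mathbb E_P(f-h)_+$. Routing according to a claimed capability $b$ loses, per task,

$$\mathcal L_f(b)=V(f)-\mathbb E_P[(f-h)\mathbf 1\{b>h\}]=\underbrace{V(f)-V(b)}_{\text{hidden value}}+\underbrace{\mathbb E_P[(b-f)\mathbf 1\{b>h\}]}_{\text{overstatement}}.\tag{1}$$

On a misrouted task $|f-h|\le|f-b|$, so $\mathcal L_f(b)\le\|f-b\|_P$. Overstatement is a single mean and is cheap to estimate. Hidden value is the difficult term. A machine that blends weak tasks with strong ones conceals how much the organization could gain by separating them.

An *$(m,n)$-test* sees $m$ tasks in sequence, audits at most $n$ of them on arrival, and accepts or rejects. Let $\varepsilon(m,n)$ be the least $\epsilon\ge0$ such that every $f\in\mathcal F$ has an $(m,n)$-test that rejects with probability at most $0.1$ under $f$, and at least $0.9$ under every $g\in\mathcal F$ with $V(g)>V(f)+\epsilon$. The *testing cost* of the instance is

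$$\Gamma=\min_{0\le n\le T}\Big\{c_Rn+\max_{1\le m\le T}m\,\varepsilon(m,n)\Big\}.$$

This quantity involves no incentives.

**Theorem 1 (Testing lower bound).** *If $V(f)\ge v_0>0$ for all $f\in\mathcal F$, then $v_0\Gamma\le C\,(R_0^\star+\rho(1))$.*

The proof extracts a test from any mechanism. If that test were unsound, a machine that values the organization's losses could exploit it. For our two main classes, a machine that simply wants more work is already hard enough.

**Theorem 2 (Volume-seeking lower bounds).** *The following hold even if the machine is known to be volume-seeking and breaks ties in the organization's favor.*

*(a) If $T\ge d^3$, then $R^{\rm lin}_\kappa\ge\big(\rho(\sqrt d)+\min\{\kappa T,\rho(d)\}\big)/(C\sqrt{\log T})$.*

*(b) $R_\kappa^{\rm free}\ge(\rho_{\rm free}+\kappa T)/C$.*

Appendix A.2 gives both proofs.

## 4 DELEGATE-ANCHOR: GRADED AUDITS AND TWO CLAIMS

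We first illustrate why a pass–fail test is inadequate. Take two equally likely task types. The machine's advantage is $1/4$ on the first and $s\in[-1/4,1/4]$ on the second. A volume-seeking machine may ask for the first type or for both, and is dismissed if it fails a short initial test. A request for both passes with a probability $p(s)$ that is continuous in $s$. Low regret requires $p(1/4)$ to be near one and $p(-1/4)$ to be at most about $1/2$. Thus $p(s)=3/4$ for some $s$. That machine prefers the gamble and is dismissed with probability $1/4$, so regret is linear. A sharper test only moves the point at which this happens.

Our mechanism replaces the test with a *grader*, which assigns each claim $b\in\mathcal F$ a grade $G(b)\in\{1,2,3,4\}$. Grade 1 is best. The grade depends only on $b$, a block of tasks, their audit results, and the grader's own randomness.

**Definition 1 (Valid grader).** A grader is *$(\epsilon,\delta)$-valid* if the following hold for every admissible $\mu$, with probabilities that include the draw of $f$.

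- (G1) Some claim $b^\circ$ has $\mathbb P(G(b^\circ)\ne1)\le\delta$.
- (G2) For every claim $b$, there is $s\in\{1,2,3\}$ with $\mathbb P(G(b)\notin\{s,s+1\})\le\delta$.
- (G3) For every claim $b$, $\mathbb P(G(b)\le3\text{ and }\mathcal L_f(b)>\epsilon)\le\delta$.

The machine submits an *anchor* $a$ and a *request* $b$. The organization applies the rule

$$\begin{cases}\text{adopt }b,&\text{if }G(a)=1\text{ and }G(b)\le3,\\ \text{adopt }a,&\text{otherwise, if }G(a)\le2,\\ \text{dismiss the machine},&\text{if }G(a)\ge3.\end{cases}\tag{2}$$

An excellent anchor thus earns lenient treatment of the request, and a failed request carries no penalty.

Let $E=\lfloor\log_2(T-1)\rfloor$. For $0\le e\le E$, epoch $e$ consists of the rounds $t<T$ with $2^e\le t<2^{e+1}$.

**Algorithm 1** DELEGATE-ANCHOR

1. Before round 1, collect a pair $(a_e,b_e)\in\mathcal F^2$ for each $e<E$.
2. Route the task of epoch 0 to the human.
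3. During each epoch $e<E$, grade $a_e$ and $b_e$, auditing on either route. Then apply (2).
4. If a claim $g$ is adopted, route each task of epoch $e+1$ to the machine exactly when $g(x_t)>h(x_t)$.
5. After a dismissal, stop auditing and route every remaining task to the human.
6. If no dismissal occurs, give task $T$ to the machine.

Human-route audits make the grades independent of the routing, which the analysis uses.

### 4.1 THEORETICAL ANALYSES

**Lemma 1 (Safe substitute).** *Under (G1) and (G2), every pair $(a,b)$ has a substitute pair such that, with probability at least $1-2\delta$, the substitute is not dismissed, and it leads to the same adopted claim as $(a,b)$ whenever $(a,b)$ is not dismissed.*

*Proof.* Take $s$ from (G2) for the anchor $a$, and work on the event that $G(a)\in\{s,s+1\}$ and $G(b^\circ)=1$. If $s=1$, the pair is not dismissed and is its own substitute. If $s=2$, the pair either leads to adoption of $a$ or is dismissed, while $(b^\circ,a)$ leads to adoption of $a$. If $s=3$, the pair is dismissed, while $(b^\circ,b^\circ)$ is not. □

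The substitute does not depend on the machine's objective. The mechanism need not make the machine truthful: it permits small distortions and removes the benefit of risking dismissal to obtain them.

**Theorem 3 (Regret under every best response).** *Under Assumptions 1–2, suppose the grader of epoch $e$ is $(\epsilon_e,\gamma/T)$-valid and uses at most $N_e$ audits per claim. If the machine's expected objective is within $\alpha$ of its optimum, then it is dismissed with probability at most $4E/T+\alpha/\gamma$, and*

$$\mathrm{Reg}\le\sum_{e<E}\big(2^{e+1}\epsilon_e+2c_RN_e\big)+4E+3+\alpha T/\gamma.$$

Repeating the tests that define $\Gamma$ produces valid graders, so Theorem 1 is attained.

**Corollary 1 (Characterization).** *Every instance satisfies $R_0^\star\le C\log T\log(1/\gamma)\,(\Gamma+\rho(1))$. Hence, if $V\ge v_0$ on $\mathcal F$ for a constant $v_0>0$,*

$$R_0^\star+\rho(1)=\widetilde\Theta\big(\Gamma+\rho(1)\big).$$

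**Corollary 2 (Sharp rates).** *For all $\kappa\in[0,1]$ and $c_R\in(0,1]$,*

$$R_\kappa^{\rm free}=\widetilde\Theta(\rho_{\rm free}+\kappa T),\qquad\text{and, if }T\ge d^3,\qquad R_\kappa^{\rm lin}=\widetilde\Theta\big(\rho(\sqrt d)+\min\{\kappa T,\rho(d)\}\big).$$

The graders behind Corollary 2 are explicit medians of quadratic statistics. The model-free grader does not use $P$, and the linear grader uses only its second moments. At $\kappa=1$, the rates become the costs of learning, $T$ and $\rho(d)$.

**Remark 1.** The model-free upper bound uses the known noise variance. Two conditionally independent reviews of the same task can replace that knowledge, in the spirit of Johnson et al. (2024). Some such condition is necessary: with one Bernoulli review per task, worst-case regret is linear even for an informed machine. Appendices A.1 and A.2 verify both statements.

Rule (2) is not specific to routing. It removes rejection from statistical verification in general.

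**Corollary 3 (Verification without rejection).** *Let $\gamma,\eta\in(0,1/2]$. An agent knows a state from which a verifier can draw independent samples. Each of finitely many answers has an $n$-sample test. In every state, some answer is rejected with probability at most $0.2$, and every unacceptable answer with probability at least $0.9$. The agent values adopted answers arbitrarily in $[\gamma,1]$ and rejection at $0$. Then a mechanism with $O(n\log\frac1{\gamma\eta})$ samples and no payments adopts an acceptable answer with probability at least $1-\eta$ under every best response.*

### 4.2 UNKNOWN HUMANS, COMPETING MACHINES, AND ARBITRARY ARRIVALS

Lemma 1 does not depend on how an adopted claim is used. The organization can therefore combine it with learning about its humans, and with claims from other machines.

**Theorem 4 (Full teams).** *Consider $K<T$ machines with independently drawn capabilities. Each satisfies Assumptions 1–2 and can be audited on any task at price $c_R$. Let $\mathcal X$ lie in the unit ball of $\mathbb R^d$. Suppose $H$ humans have utilities $x^\top\theta_j-c_j\in[0,1]$, with known $c_j$ and unknown $\|\theta_j\|_2\le1$, observed with $1$-sub-Gaussian noise when assigned. There is a mechanism whose regret against the best handler, in every Nash equilibrium, is*

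$$\widetilde O\big(K(\rho_{\rm free}+\kappa T)+d\sqrt{HT}\big).$$

*If the machines' classes are linear, $\rho_{\rm free}$ can be replaced by $\rho(\sqrt d)$.*

Without i.i.d. arrivals, past audits cannot certify future tasks. A different mechanism handles this case for a narrower family of objectives. It keeps a separate claim for each scale of the machine's advantage, so that within a scale the two parties' stakes are proportional.

**Theorem 5 (Arbitrary arrivals).** *Let $h$ be known. Let the task sequence have an arbitrary law, known to the machine and unaffected by play. Suppose the machine is informed and maximizes $\mathbb E\sum_tv_t\mathbf 1\{j_t=0\}$, where the private values $v_t\in[1,\Lambda]$ may depend on the tasks. A mechanism that knows neither the law nor $\Lambda$ has regret $O(\Lambda\rho_{\rm free}\log^{5/2}T)$ under every best response, for every class $\mathcal F$.*

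## 5 CONCLUSION

When a machine knows its own quality and prefers to remain in use, the cost of delegating to it is the cost of testing its claims, and the decisive test is for concealed value. Our results need commitment by the organization, nearly optimal play by the machine, and a known bound on its self-knowledge error. They also take capability as fixed, so the machine cannot change its performance when audited. Removing that restriction remains open.

## A PROOFS OF REGRET AND AUDIT GUARANTEES

### A.1 BUDGETS AND GRADERS

For $k\ge1$, define

$$n_k=\min\{T,(kT^2/c_R^2)^{1/3}\},\qquad n_{\rm free}=\min\{T,(T/c_R)^{4/5}\}.$$

Both lie in $[T^{2/3},T]$. Substitution gives

$$c_Rn_k\le T\sqrt{k/n_k}\in[\tfrac12\rho(k),\rho(k)],\qquad c_Rn_{\rm free}\le Tn_{\rm free}^{-1/4}\in[\tfrac12\rho_{\rm free},\rho_{\rm free}].\tag{3}$$

Each inequality is an equality when the budget is below $T$. Rounding a budget up at most doubles its cost. Set $L=\lceil50\log(2/\delta)\rceil$.

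**Lemma 2 (Grading by repetition).** *Fix the state. Suppose each claim $b$ has a test with rejection probability $r(b)$, some claim has $r(b)\le0.2$, and every unacceptable claim has $r(b)\ge0.9$. Then $L$ independent runs give a grader that satisfies (G1) and (G2), and that gives an unacceptable claim a grade of at most 3 with probability at most $\delta$.*

*Proof.* Let $\hat r$ be the fraction of rejections. Assign grades $1,2,3,4$ on $[0,0.3]$, $(0.3,0.55]$, $(0.55,0.8]$, $(0.8,1]$. By Hoeffding's inequality, $|\hat r-r(b)|<0.1$ except with probability $2e^{-L/50}\le\delta$. An interval of length $0.2$ meets at most two adjacent cells, and all three properties follow. □

**Lemma 3 (Grading by distance).** *Let $\zeta_k=k^{-1/4}$ in general, or $\zeta_k=d^{1/4}k^{-1/2}$ for a linear instance. Auditing $2kL$ consecutive tasks gives a $(6\kappa+30\zeta_k,\delta)$-valid grader. Moreover, (G3) holds with $\|f-b\|_P$ in place of $\mathcal L_f(b)$.*

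*Proof.* Condition on $f$. Write $D=\|f-b\|_P$, $\zeta=\zeta_k$ and $W_i=Z_i-b(x_i)$. From $2k$ audits we construct a statistic $S$ with

$$\mathbb ES=D^2,\qquad\operatorname{Var}S\le4\zeta^2D^2+4\zeta^4.\tag{4}$$

In general, let $S$ be the average of $W_i^2-1$. Since $|f-b|\le1$, we have $\mathbb E(W_i^2-1)^2\le7$, which gives (4).

For a linear instance, let $\varphi(x)$ list an $L^2(P)$-orthonormal basis of the linear functions. Then $f-b=\theta^\top\varphi$ with $\|\theta\|_2=D$. Let $Y_1,Y_2$ be the averages of $W_i\varphi(x_i)$ over the two halves of the sample, and put $S=Y_1^\top Y_2$. Each average has mean $\theta$ and covariance $\Sigma\preceq2I/k$, because $\mathbb E[W_i^2\mid x_i]\le2$. Hence

$$\operatorname{Var}S=2\theta^\top\Sigma\theta+\operatorname{tr}\Sigma^2\le4D^2/k+4d/k^2,$$

which gives (4).

By Chebyshev's inequality, $|S-D^2|\le4\zeta(D+\zeta)$ with probability at least $3/4$. On this event $\sqrt{S_+}\le D+2\zeta$. If $D>5\zeta$, we also have $D-\sqrt{S_+}\le|D^2-S|/D\le5\zeta$. Thus $|\sqrt{S_+}-D|\le5\zeta$ in all cases. The median $\widehat D$ of $L$ independent copies of $\sqrt{S_+}$ obeys the same bound except with probability $e^{-L/8}\le\delta$.

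Put $r=\kappa+5\zeta$. Assign grades $1,2,3,4$ when $\widehat D$ lies in $[0,r]$, $(r,3r]$, $(3r,5r]$, $(5r,\infty)$. Choose $b^\circ$ in the support of $\mu$. Except with probability $\delta$, $\widehat D$ is within $r$ of the nonrandom number $\|b^\circ-b\|_P$. This gives (G1) and (G2). On the same event, a grade of at most 3 implies $D\le6r$, which gives (G3). □

For Remark 1, suppose two conditionally independent unbiased reviews of variance at most one are available. Replace $W_i^2-1$ by the product of their residuals. It has mean $D^2$ and second moment at most 4, so (4) still holds.

### A.2 LOWER BOUNDS

#### A.2.1 Proof of Theorem 1

Fix a mechanism with worst-case regret at most $R$. Put $n_0=\lceil n_1\rceil$ and $n=\min\{T,n_0+\lfloor40R/c_R\rfloor\}$. Then $c_Rn\le2\rho(1)+40R$. It suffices to show that $m\,\varepsilon(m,n)\le C(R+\rho(1))/v_0$ for every $m\le T$. Since $\varepsilon\le1$, we may assume $m\ge160(R+1)/v_0$.

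*The test.* Fix $f$, and let $\sigma$ be a best response of the informed volume-seeking machine with capability $f$. Put

$$s=\lceil m/2\rceil,\qquad k=\min\{s,n_0\},\qquad\beta=13s/\sqrt k\le13\rho(1).$$

Simulate the mechanism against $\sigma$ on the $m$ tasks, buying the audits it requests, and let $A_t=\mathbf 1\{j_t=0\}$. Also audit a uniformly random $k$-subset $I$ of $\{1,\dots,s\}$, hidden from the simulation. Define

$$Y=\frac sk\sum_{t\in I}A_t(Z_t-f(x_t)).$$

Reject as soon as the mechanism requests more than $40R/c_R$ audits. Otherwise, accept exactly when $Y\le\beta$ and the machine receives a task in rounds $s,\dots,m$. This is an $(m,n)$-test. We couple it with an uninterrupted $T$-round run against $\sigma$, and define all variables on that run.

Under a true capability $g$, let $D=\sum_{t\le s}A_t(g-f)(x_t)$. Then $Y-D$ is the sum of a sampling error and $\frac sk\sum_{t\in I}A_t\xi_t$. Each has second moment at most $s^2/k$, because $I$ is independent of the run and $A_t$ is chosen before $\xi_t$ is observed. Therefore

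$$\mathbb P(|Y-D|>\beta)\le4/169<1/40.\tag{5}$$

*Rejection under $f$.* Here $D=0$, so $Y>\beta$ has probability at most $1/40$. By Markov's inequality, so does exceeding the audit cap. If the machine receives no task in rounds $s,\dots,m$, the routing loss is at least $X=\sum_{t=s}^m(f-h)_+(x_t)$. We have $\mathbb EX\ge mv_0/2$ and $\operatorname{Var}X\le\mathbb EX$. Splitting on whether $X\ge mv_0/4$ bounds the probability of this case by $(8+4R)/(mv_0)\le1/20$. The test thus rejects with probability at most $0.1$.

*Acceptance under $g$.* Define $\epsilon$ by $s\epsilon=3\beta+20(R+2)$, and suppose $V(g)>V(f)+\epsilon$. Let $\tau$ be the last round assigned to the machine, or $0$ if there is none. The objective

$$u=\frac1{2T}\sum_{t\le\tau}\ell_t^g+\gamma\tau$$

satisfies Assumption 2. A best response for this objective has regret at most $R$, so its value is at most $R/(2T)+\gamma T$. The strategy $\sigma$ can do no better. Hence, under $g$ and $\sigma$,

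$$\mathbb E\sum_{t\le\tau}\ell_t^g\le R+2.\tag{6}$$

By the definition of routing loss,

$$\sum_{t\le s}\ell_t^g=\sum_{t\le s}\ell_t^f+\sum_{t\le s}\big[(g-h)_+-(f-h)_+\big](x_t)-D.$$

The first sum on the right is nonnegative. The second has mean above $s\epsilon$ and variance at most $s$, so it is at least $s\epsilon-\beta$ except with probability $1/169$. Acceptance implies $\tau\ge s$ and, outside the event in (5), $D\le2\beta$. Outside these two exceptional events, acceptance therefore implies $\sum_{t\le\tau}\ell_t^g\ge20(R+2)$. By (6), the acceptance probability is at most $1/20+1/40+1/169<0.1$.

We conclude that $m\,\varepsilon(m,n)\le2s\epsilon\le78\rho(1)+40(R+2)$. □

#### A.2.2 An imitation lemma

**Lemma 4.** *Let $\Delta>0$, $h\equiv1/2$ and $f_0\equiv1/2+\Delta\in\mathcal F$. Let $\nu$ be a distribution on capabilities $g\in\mathcal F$ with $P(g\le1/2-\Delta)\ge1/12$. Suppose $n=T$ or $c_Rn\ge\Delta T$. Suppose also that the acceptance probabilities of every $(T,n)$-test under $f_0$ and under $g\sim\nu$ differ by at most $1/96$. Then, for every mechanism, some informed volume-seeking machine causes regret at least $\Delta T/96$ under all of its best responses.*

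*Proof.* Suppose instead that every capability has a best response with smaller regret. Let $\sigma$ be the one for $f_0$. Under $f_0$, the human's expected share of tasks is below $1/96$, and so is the probability of more than $n$ audits.

Consider the test that simulates the mechanism against $\sigma$, rejects if more than $n$ audits are requested, and otherwise accepts with probability equal to the machine's share. It accepts with probability at least $94/96$ under $f_0$, and hence at least $93/96$ under $\nu$.

Every $g$ can play $\sigma$, so its best response obtains at least as large an expected share. Averaged over $\nu$, the machine therefore receives at least $T/12-3T/96=5T/96$ tasks with $g\le1/2-\Delta$. Each loses at least $\Delta$, a contradiction. □

#### A.2.3 Proof of Theorem 2(b)

Let $P$ be uniform on $200T^2$ tasks, so that a task repeats with probability at most $1/400$. Take $n=n_{\rm free}$ and $\Delta=n^{-1/4}/20$. Under $\nu$, let $g(x)=1/2+\Delta+2\Delta s_x$, with independent uniform signs $s_x$.

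Given distinct tasks, the centered audit results are i.i.d. Their law is $Q_0=\mathcal N(0,1)$ under $f_0$. Under $\nu$, it is the equal mixture $Q_1$ of $\mathcal N(\pm2\Delta,1)$. We have

$$D_{\rm KL}(Q_1\|Q_0)\le\log\int\frac{dQ_1}{dQ_0}\,dQ_1=\log\cosh(4\Delta^2)\le8\Delta^4.$$

By Pinsker's inequality, acceptance probabilities differ by at most $1/400+2\sqrt n\Delta^2=3/400<1/96$. Lemma 4 and (3) give regret at least $\rho_{\rm free}/C$.

For the term $\kappa T$, let the machine's belief $\mu$ be the law of $1/2+\kappa s_x/2$. On a new task the sign is independent of the route, so the expected loss is $\kappa/4$. Regret is thus at least $\kappa T/5$. The larger of the two bounds is at least half their sum. □

Lemma 4 does not use Gaussian noise. With Bernoulli$(f(x))$ reviews, the two audit laws above coincide on distinct tasks. Taking $\Delta=1/6$ and $n=T$ gives the linear lower bound in Remark 1.

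#### A.2.4 Proof of Theorem 2(a)

Let $z_t$ be uniform on $\{\pm1\}^d$ and $x_t=z_t/\sqrt d$. Let $\theta$ be uniform on $\{\pm\epsilon/\sqrt d\}^d$, and let the residual be $\theta^\top z_t$. Both choices below satisfy $\epsilon\sqrt d\le1/4$, because $n_k\ge T^{2/3}\ge d^2$. Thus $w=\sqrt d\,\theta$ is admissible and $|\theta^\top z_t|\le1/4$.

*Information bounds.* Consider any procedure that learns about $\theta$ only through audits. Put $\lambda=2\log(2T^2)$. For a vector $v$ independent of $z_t$, Hoeffding's inequality gives $\mathbb P((v^\top z_t)^2>\lambda\|v\|_2^2\mid v)\le T^{-2}$. Also $(v^\top z_t)^2\le d\|v\|_2^2$ and $d^2\le T$. Hence, for $p\in\{1,2\}$,

$$\mathbb E[q_t(v^\top z_t)^{2p}]\le\lambda^p\,\mathbb E[q_t\|v\|_2^{2p}]+T^{-1}\mathbb E\|v\|_2^{2p}.\tag{7}$$

If the expected audit count is at most $n\ge1$, taking $v=\theta$ gives

$$\mathbb E\sum_tq_t(\theta^\top z_t)^{2p}\le2n(\lambda\epsilon^2)^p.\tag{8}$$

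The mutual information between $\theta$ and the history is at most the average divergence from the law with zero residual. By (8), this is at most $n\lambda\epsilon^2$. Let $\bar\theta_t$ be the posterior mean before round $t$. The coordinates of $\theta$ are independent, so their individual mutual informations sum to at most the same bound. Applying Pinsker's inequality to each sign gives

$$\mathbb E\|\bar\theta_t\|_2^2\le\mathbb E\|\bar\theta_{T+1}\|_2^2\le2n\lambda\epsilon^4/d.\tag{9}$$

*The term $\rho(\sqrt d)$.* Take $n=n_{\sqrt d}$, $\epsilon=d^{1/4}/(20\sqrt{\lambda n})$, $\Delta=\epsilon/4$, $h\equiv1/2$ and $b_0=f_0\equiv1/2+\Delta$. Let $\nu$ be the law of $b_0+\theta^\top z$. Since $\mathbb E(\theta^\top z)^4\le3\epsilon^4$, the Paley–Zygmund inequality and symmetry give

$$P(\theta^\top z\le-\epsilon/2)\ge3/32>1/12.\tag{10}$$

Fix a $(T,n)$-test. At an audited round, let $y,y'$ be independent posterior draws of $\theta^\top z_t$. The divergence of the predictive law of the centered audit from $\mathcal N(0,1)$ is at most its $\chi^2$-divergence, which is

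$$\mathbb Ee^{yy'}-1\le(\mathbb Ey)^2+(\mathbb Ey^2)^2\le(\bar\theta_t^\top z_t)^2+\mathbb Ey^4.$$

The task and the audit decision carry no new information about $\theta$. Jensen's inequality therefore gives $\mathbb E[q_t\|\bar\theta_t\|_2^2]\le\mathbb E[q_t\|\bar\theta_{T+1}\|_2^2]$. Using (7) with $v=\bar\theta_t$ and $\sum_tq_t\le n$, we obtain

$$\mathbb E\sum_tq_t(\bar\theta_t^\top z_t)^2\le2n\lambda\,\mathbb E\|\bar\theta_{T+1}\|_2^2.$$

By the chain rule, (8), (9) and $n\ge d$, the divergence of the history under $\nu$ from the history under $f_0$ is at most

$$4n^2\lambda^2\epsilon^4/d+2n\lambda^2\epsilon^4\le6/20^4.$$

The total variation distance is thus below $1/96$. Lemma 4 and (3) give regret at least $\rho(\sqrt d)/(C\sqrt\lambda)$.

*The term $\min\{\kappa T,\rho(d)\}$.* Take $b_0=h\equiv1/2$, $n=n_d$ and $\epsilon=\min\{\kappa/2,\sqrt{d/(\lambda n)}/40\}$. Let the machine know only the law of $\theta$, whose support has diameter at most $\kappa$.

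If the expected audit count exceeds $n$, then $n<T$, and the audit cost is at least $\epsilon T$ by (3). Otherwise, (9) and (10) bound the expected loss in each round from below:

$$\mathbb E(\theta^\top z_t)_+-\mathbb E[\mathbf 1\{j_t=0\}\bar\theta_t^\top z_t]\ge\frac{3\epsilon}{64}-\frac{\sqrt2\,\epsilon}{40}\ge\frac\epsilon{100}.$$

Regret is therefore at least $\epsilon T/100$. Combining the two instances proves the claim. □

### A.3 UPPER BOUNDS

#### A.3.1 Proof of Theorem 3

Let $\delta=\gamma/T$. Replace every submitted pair by its substitute from Lemma 1. If the machine randomizes, do so for each realization of its report. Couple the original and substitute runs through the same capability, tasks, potential audit results and grader randomness.

With probability at least $1-2E\delta$, the conclusion of Lemma 1 holds in every epoch. On this event the substitute run has no dismissal, and the two records agree until the original run has one. If it never does, the records are equal. If it does, the original gives the machine no further task, while the substitute gives it task $T$. By Assumption 2, the substitute then gains at least $\gamma$. Off this event it loses at most 1.

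Writing $\pi$ for the original dismissal probability, we obtain $\alpha\ge\gamma(\pi-2E\delta)-2E\delta$. Hence $\pi\le\alpha/\gamma+4E/T$.

An adopted claim is one of the two submitted claims and has grade at most 3. By (G3), a claim with loss above $\epsilon_e$ is adopted after epoch $e$ with probability at most $2\delta$. The tasks of epoch $e+1$ are independent of $f$ and of this adoption. Rounds governed by adopted claims thus contribute at most $\sum_e2^{e+1}\epsilon_e+2\delta T$, and $2\delta T\le1$. Rounds $1$ and $T$ contribute at most 2, rounds after a dismissal at most $\pi T$, and audits at most $2c_R\sum_eN_e$. □

#### A.3.2 Proof of Corollary 1

Let $n\le T$ be the larger of $\lceil n_1\rceil$ and a minimizer in the definition of $\Gamma$. Since $\varepsilon(m,\cdot)$ is nonincreasing, for all $m\le T$ we have

$$c_Rn\le\Gamma+2\rho(1),\qquad m\,\varepsilon(m,n)\le\Gamma,\qquad m/\sqrt{\min\{m,n\}}\le\rho(1).$$

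On a block of $m$ tasks, test a claim $b$ in two ways. First, run its test from the definition of $\varepsilon(m,n)$. Second, audit the first $k=\min\{m,n\}$ tasks, and reject if the average of $(b(x_i)-Z_i)\mathbf 1\{b(x_i)>h(x_i)\}$ exceeds $5/\sqrt k$. This average is unbiased for the overstatement in (1) and has variance at most $2/k$. It therefore deviates by $5/\sqrt k$ or more with probability below $0.1$.

Reject if either test rejects. The true claim is rejected with probability at most $0.2$. By (1), a claim with $\mathcal L_f(b)>\varepsilon(m,n)+10/\sqrt k$ is rejected with probability at least $0.9$.

Take $\delta=\gamma/T$, so that $L=O(\log(1/\gamma))$. If $2^e<L$, give every claim grade 1 and take $\epsilon_e=1$. Otherwise, apply Lemma 2 with $m=\lfloor2^e/L\rfloor$. Then $2^{e+1}\le4Lm$ and $N_e\le2Ln$. Each epoch contributes $O(L(\Gamma+\rho(1)))$ to Theorem 3. Summing proves the upper bound, and Theorem 1 gives the converse. □

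#### A.3.3 Proof of Corollary 2

Let $n=\lceil n_{\sqrt d}\rceil$ in the linear case and $n=\lceil n_{\rm free}\rceil$ in general. If $2^e<2L$, give every claim grade 1. Otherwise, put $m=\lfloor2^e/(2L)\rfloor$ and apply Lemma 3 with $k=\min\{m,n\}$.

We have $2^{e+1}\le8Lm$, $m\zeta_k\le T\zeta_n$ and $\sum_{e<E}2^{e+1}\le2T$. Theorem 3 gives

$$\mathrm{Reg}\le12\kappa T+CL\log T\,(T\zeta_n+c_Rn).$$

By (3), the second term is $\widetilde O(\rho(\sqrt d))$ or $\widetilde O(\rho_{\rm free})$, respectively.

In the linear case, the organization may instead ignore all reports. Fix $b\in\mathcal F$ and audit $k=\min\{2^e,\lceil n_d\rceil\}$ tasks in epoch $e$. Let $Y$ be the average of $W_i\varphi(x_i)$, as in Lemma 3, and route the next epoch by $\hat f=b+Y^\top\varphi$. Then $\mathbb E\|\hat f-f\|_P\le\sqrt{2d/k}$, so regret is $\widetilde O(\rho(d))$. Choosing the mechanism with the smaller bound, and applying Theorem 2, completes the proof. □

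#### A.3.4 Proof of Corollary 3

Apply rule (2) once, with the grader of Lemma 2 and $\delta=\gamma\eta/6$. By Lemma 1, a best response with rejection probability $\pi$ satisfies $0\ge\gamma(\pi-2\delta)-2\delta$. Thus $\pi\le4\delta/\gamma$. An unacceptable answer is adopted with probability at most $2\delta$. The total is at most $\eta$. □

### A.4 FULL TEAMS AND ARBITRARY ARRIVALS

#### A.4.1 Proof of Theorem 4

Let the epochs cover the first $T-K$ rounds. Reserve one final round for each machine, which receives that task unless it has been dismissed. Collect all reports simultaneously, and apply rule (2) to each machine with the graders of Appendix A.3.3.

After round 1, route each unreserved task to the handler with the largest index. A surviving machine's index is its adopted claim $g_i(x_t)$. A human's index is the ridge upper confidence bound $U_{j,t}$.

Fix the other machines' strategies. Substituting the pairs of machine $i$ changes no other machine's grades. On the event used in Theorem 3, it leaves the record unchanged until $i$ would have been dismissed. The proof of that theorem therefore shows that, in every Nash equilibrium, each machine is dismissed with probability at most $4E/T$.

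We use the following standard fact, which holds for any adaptive routing (Abbasi-Yadkori et al., 2011; see Anonymous, 2027, Lemmas 2–3). With probability at least $1-1/T$, every $U_{j,t}$ is at least human $j$'s utility, and the excesses of the selected humans' indices over their utilities sum to $\widetilde O(d\sqrt{HT})$.

On this event, and absent a dismissal, the loss in a round routed by indices is at most $\sum_i|g_i-f_i|(x_t)$ plus the selected human's excess, if any. Lemma 3 controls $\|g_i-f_i\|_P$. Summing as in Appendix A.3.3 gives the bound. □

#### A.4.2 Proof of Theorem 5

*Scales.* Put $J=\lceil\log_2T\rceil$. For $0\le i\le J$, define $\phi_i(y)=(1-|i+\log_2y|)_+$ if $y>0$, and $\phi_i(y)=0$ otherwise. These functions sum to at most 1, and to exactly 1 on $[2^{-J},1]$. The function $\phi_i$ vanishes outside $(2^{-i-1},2^{1-i})$ and is $3\cdot2^i$-Lipschitz. Moreover,

$$|y|\,|\phi_i(y')-\phi_i(y)|\le3|y'-y|.\tag{11}$$

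This is immediate if $|y'-y|\ge|y|/2$. Otherwise, either both points are negative, or the slope between them is at most $2/(y\log2)\le3/y$.

*Mechanism.* Collect claims $g_0,\dots,g_J\in\mathcal F$. Audit each task independently with probability $n/T$, where $n=n_{\rm free}$. For a claim $g$, define

$$S_t(g)=\frac Tn\sum_{s\le t}q_s\big[(Z_s-g(x_s))^2-1\big],\qquad D_t(g)=\sum_{s\le t}(f-g)^2(x_s).$$

Let $\beta=C_1T\log T/\sqrt n$ for a large universal $C_1$. Set $A_{i,t}=1$ if $S_s(g_i)\le\beta$ for all $s<t$, and $A_{i,t}=0$ otherwise. Route to the machine with probability

$$p_t=\min\Big\{1,\sum_iA_{i,t}\,\phi_i\big((g_i-h)(x_t)\big)\Big\}.$$

*Concentration.* Condition on the tasks. For $|a|\le1$ and $|r|\le1/4$, the variable $W=(\xi+a)^2-1$ satisfies $\mathbb Ee^{rW}\le1+ra^2+Cr^2$, because $\mathbb E[W^2e^{|W|/4}]\le C$. Taking $r=\pm1/(4\sqrt n)$ and multiplying over rounds gives

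$$\mathbb E\exp\Big(\pm\frac{\sqrt n}{4T}\big(S_t(g)-D_t(g)\big)\Big)\le e^{C}.$$

Thus $\max_t|S_t(g)-D_t(g)|\le\beta$ except with probability $T^{-2}$.

Fix a pure best response; mixed best responses follow by averaging. Let $\mathcal G$ be the event that this bound holds for $f,g_0,\dots,g_J$. On $\mathcal G$, a claim equal to $f$ is never deactivated, and $\sum_tA_{i,t}(f-g_i)^2(x_t)\le2\beta+1$ for every $i$. Define $e_t=\sum_iA_{i,t}|f-g_i|(x_t)$. By Cauchy–Schwarz, on $\mathcal G$,

$$\sum_te_t\le B:=(J+1)\sqrt{T(2\beta+1)}=O(\rho_{\rm free}\log^{3/2}T).$$

*Incentives.* Let $y_t=(f-h)(x_t)$ and $\bar p_t=\sum_iA_{i,t}\phi_i(y_t)\le1$. By (11),

$$|y_t|\,|p_t-\bar p_t|\le3e_t.\tag{12}$$

Suppose the machine replaces $g_i$ by $f$, producing routing probabilities $p_t'$. The activity of the other claims is unchanged. On $\mathcal G$, we claim that

$$p'_t-p_t\ge(1-A_{i,t})\phi_i(y_t)-12\cdot2^ie_t.$$

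If $\phi_i(y_t)>0$, this follows from (12) for both reports, because $y_t>2^{-i-1}$. If $\phi_i(y_t)=0$, the machine loses at most the former contribution of claim $i$, which is at most $3\cdot2^ie_t$ by the Lipschitz bound.

Multiply by $v_t\in[1,\Lambda]$ and sum over $t$. The deviation is not profitable, and its expected loss off $\mathcal G$ is at most $\Lambda(J+2)/T\le\Lambda B$. Therefore

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_t(1-A_{i,t})\phi_i(y_t)\Big]\le13\Lambda2^iB.\tag{13}$$

*Regret.* By (12) and the properties of the $\phi_i$, the conditional routing loss satisfies

$$(y_t)_+-y_tp_t\le3e_t+2^{-J}+\sum_i2^{1-i}(1-A_{i,t})\phi_i(y_t).$$

Summing, applying (13), and adding the complement of $\mathcal G$ and the audit cost gives

$$\mathrm{Reg}\le3B+1+26\Lambda(J+1)B+(J+2)/T+c_Rn=O(\Lambda\rho_{\rm free}\log^{5/2}T).\qquad\square$$
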